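# THE HARMONIC-MEAN LAW FOR TRACKING CLUSTERED DATA STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a learner can track a moving minimizer when streaming data arise from $N$ drifting clusters of comparable probability. For general drift moduli, we find the minimax steady-state mean-square deviation (MSD) up to a factor that depends only on the condition number. Gradient-table methods such as COVER pay the arithmetic mean of the noise over the gaps between visits to a cluster. The optimum is governed by the harmonic mean. It is attained by a constant step-size cascade of tables that uses at most one gradient per sample, and the lower bound holds for all learners. A single table is optimal for drift rougher than a random walk and polynomially suboptimal for smoother drift. With unit drift speed and small in-cluster noise, the optimal MSD is of order $N\log N$, while every tuning of COVER incurs at least order $N^{4/3}$.

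**Index Terms**— Tracking, Streaming data, Variance reduction, Minimax MSD, COVER.

## 1. INTRODUCTION AND RELATED WORKS

An adaptive learner has to follow the minimizer of a risk that changes with time,

$$w_i^\star=\arg\min_{w\in\mathbb R^M}\;J_i(w)\triangleq\sum_{n=1}^Np_nJ_{n,i}(w).\tag{1}$$

Here $p_n$ is the probability of cluster $n$, and $J_{n,i}$ is the expectation of a loss $Q(w;x)$ over that cluster at time $i$.

When nothing drifts, stochastic gradient descent (SGD) with step-size $\mu$ has MSD $O(\mu(\sigma_{\rm in}^2+\sigma_{\rm bet}^2))$, where the two terms are the in-cluster and between-cluster gradient variances. Yuan, Ying and Sayed [1] removed the second term. Their COVER method keeps a table of cluster gradients $g^{(n)}$ and processes a sample $x$ from cluster $n$ by

$$w\leftarrow w-\mu\Big(\nabla Q(w;x)-g^{(n)}+\sum_mp_mg^{(m)}\Big).\tag{2}$$

They keep $\mu$ constant so that the method can track, but they analyze a static risk. Under drift, a table entry is about $N$ steps out of date when it is used. This leaves open how much cluster structure can help with tracking, and whether (2) is the right way to use it.

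We answer both questions. Over a time gap $\tau$, let $\Gamma(\tau)/\nu^2$ bound the mean-square motion of the minimizer, where $\nu$ is the strong convexity constant. Let $\gamma(\tau)$ bound the mean-square change of the cluster gradients at the minimizer. Define

$$H(x)\triangleq\Big(\frac1N\sum_{\tau=1}^N\frac1{x+\gamma(\tau)}\Big)^{-1},\qquad \Phi(T)\triangleq\sum_{\tau=T}^N\frac{H(\gamma(\tau))}{\tau^2}.\tag{3}$$

Let $T_\star$ be the least positive integer $T$ such that

$$\frac{H(\sigma_{\rm in}^2+\Gamma(T))}{T}+\Phi(T)\le\Gamma(T).\tag{4}$$

We prove that the best achievable MSD is of order $\Gamma(T_\star)/\nu^2$. In contrast, recursion (2) cannot improve on $\Gamma(T_{\rm tab})/\nu^2$, where $T_{\rm tab}$ is the least positive integer $T$ such that

$$\frac{\sigma_{\rm in}^2+\gamma(N)}{T}\le\Gamma(T).\tag{5}$$

The numerator in (5) is comparable to the arithmetic mean of $\sigma_{\rm in}^2+\gamma(\tau)$ over $\tau\le N$. The gain in (4) comes from the rare occasions on which a cluster is seen twice in quick succession. Such a pair measures the motion of the minimizer accurately. It measures only a change, however, and $\Phi$ is the cost of linking these changes back to an absolute position.

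**Contribution.** We construct a cascaded method that attains (4) for smooth strongly convex risks in any dimension. We prove a matching lower bound, with no logarithmic gap, for learners with unlimited memory and computation. We also show that (5) limits (2) for every step-size and every rule for filling the table.

**Related Works in the Literature.** Gradient tables of the form (2) come from SAGA [2]. Table methods were extended to noisy components in [3, 4, 1], and stale entries are down-weighted in [5]. These analyses concern a fixed risk.

Tracking by SGD is classical [6], and [7, 8] give sharp rates when the noise has no cluster structure. Dynamic federated learning [9] combines drift with randomly sampled agents, and its bound retains the between-agent variability. Recent work [10] optimizes an averaging window for each client and proves lower bounds under clientwise drift. We know of no earlier minimax characterization that accounts for random revisit times.

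Estimating change from repeated observations of the same unit is an old idea in survey sampling [11] and in repeat-sales price indices [12]. In particular, Case and Shiller [13] weight each pair by the inverse of a variance that grows with its gap. Our method borrows this weighting, along with gradient differences [14] and multilevel telescoping [15]. It must also cope with an iterate that depends on past samples and with revisits that it cannot request.

## 2. PROBLEM FORMULATION

Samples arrive as a Poisson stream of unit rate. As in [1], their cluster labels are independent and observed, with known probabilities $p_n$. We take $N\ge2$ and $1/(2N)\le p_n\le2/N$.

During slot $i$, the time interval $(i-1,i]$, samples of cluster $n$ have distribution $f_{n,i}$. The *environment* $\{f_{n,i}\}$ may be deterministic or random, but it is fixed before sampling. Given the environment, the samples are independent.

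**Assumption 1** (RISK FUNCTIONS). *Each $\nabla J_{n,i}$ is $\delta$-Lipschitz and each $J_i$ is $\nu$-strongly convex. We write $\kappa=\delta/\nu$.* ■

**Assumption 2** (GRADIENT NOISE). *For $x\sim f_{n,i}$, the gradient $\nabla Q(w;x)$ has mean $\nabla J_{n,i}(w)$ and variance at most $\sigma_n^2+\delta^2\|w-w_i^\star\|^2$, where $\sum_np_n\sigma_n^2=\sigma_{\rm in}^2$.* ■

Call a function of $\tau$ a *modulus* if it is a nonzero, nonnegative, nondecreasing and concave function of $\tau^2\in[0,\infty)$. Every modulus $\omega$ satisfies

$$\omega(t)\min\{1,\tau^2/t^2\}\le\omega(\tau).\tag{6}$$

This shape is no real restriction. The least nondecreasing bound $b$ on the root-mean-square increments of a process is subadditive, so $\inf_t2b(t)^2(1+\tau^2/t^2)$ is a modulus between $b^2$ and $4b^2$.

**Assumption 3** (DRIFT). *Let $d_{n,i}=\nabla J_{n,i}(w_i^\star)$. These vectors and $w_i^\star$ have finite second moments. There are moduli $\gamma\le\Gamma$ such that, for all $i,\tau\ge1$,*

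$$\nu^2\,\mathbb E\|w^\star_{i+\tau}-w_i^\star\|^2\le\Gamma(\tau),\qquad\sum_np_n\mathbb E\|d_{n,i+\tau}-d_{n,i}\|^2\le\gamma(\tau).\tag{7}$$ ■

Random walks have moduli proportional to $\tau$, and bounded speeds give $\tau^2$. The condition $\gamma\le\Gamma$ allows the minimizer to move as far as a gradient change of size $\sqrt\gamma$ could move it.

A learner outputs $w_{i-1}$ from the samples in slots $1,\dots,i-1$. We set

$$\widetilde w_i=w_i^\star-w_{i-1},\qquad{\rm MSD}=\limsup_{i\to\infty}\mathbb E\|\widetilde w_i\|^2.$$

The minimax value ${\rm MSD}^\star$ is the infimum over learners of the worst MSD under Assumptions 1–3. Learners know the loss and the parameters in these assumptions.

The symbol $\lesssim$ hides absolute constants. In all proofs we divide the loss by $\nu$, so that $\nu=1$ and $\delta=\kappa$.

The harmonic mean $H$ is concave and increasing, and $x\le H(x)\le x+\gamma(N)$. Hence $H$ is subadditive, $H(ax)\le aH(x)$ for $a\ge1$, and $H(\sigma_{\rm in}^2+x)/x$ is nonincreasing. In particular, $T_\star$ is finite.

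## 3. CASCADED VARIANCE-REDUCED METHOD

A control variate built from recent samples has little drift error, but its mean over all clusters is unknown. We therefore keep tables at several time scales, and estimate the mean of each table from the slower ones. The slowest is an ordinary SAGA table, whose mean is known exactly.

A fair coin marks each sample as *working* or *reference*. Reference samples stay out of the iterate until the next working sample of their cluster arrives. This delay keeps them conditionally independent of the trajectory.

Let $I_i^{(n)}$ and $I_i'^{(n)}$ indicate that slot $i$ contains a working sample and a reference sample of cluster $n$, respectively. By Poisson thinning, all these indicators are independent, with mean

$$q_n=1-e^{-p_n/2}\in[p_n/3,\;p_n/2].$$

Let $y_i^{(n)}$ and $y_i'^{(n)}$ be the gradients at $w_{i-1}$ of the first such samples. For the analysis, we draw these samples even when the indicators are zero.

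The method has two parameters, an integer window $T\ge1$ and a noise floor $v>0$. Put $T_j=2^{j-1}T$. Let $L$ be the largest index with $T_L\le N$, or $L=1$ if $T>N$. Set $\alpha_j=1/T_j$ for $j<L$, $\alpha_L=0$, $\lambda_j=1-\alpha_j$, and

$$V(\tau)=v+\gamma(\tau),\qquad c_j=\frac{\min\{T_j,N\}}{N\,V(T_j)},\qquad S_j=\sum_{l=j}^Lc_l.\tag{8}$$

---

**Algorithm 1.** The cascaded method

**Initialization:** $w_0=0$ and $\mu=1/(\nu T)$. For all $j,n$, set $(a_j^{(n)},b_j^{(n)})=(0,1)\in\mathbb R^M\times\mathbb R$ and $\bar a_j=0$.

**Repeat** for $i=1,2,\dots$, performing each line for all $j$ and $n$:

$$z_j^{(n)}=b_j^{(n)}y_i^{(n)}-a_j^{(n)}\qquad(\text{needed only if }I_i^{(n)}=1)\tag{9}$$

$$G_j=\frac1{S_j}\sum_{l=j}^Lc_l\Big(\bar a_l+\sum_n\frac{p_n}{q_n}I_i^{(n)}z_l^{(n)}\Big)\tag{10}$$

$$w_i=w_{i-1}-\mu G_1\tag{11}$$

$$\bar a_j\leftarrow\lambda_j\Big(\bar a_j+\sum_np_nI_i^{(n)}z_j^{(n)}\Big)+\alpha_jG_{j+1}\qquad(G_{L+1}=0)\tag{12}$$

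$$(a_j^{(n)},b_j^{(n)})\leftarrow(y_i^{(n)},1)\qquad\text{if }I_i^{(n)}=1\tag{13}$$

$$(a_j^{(n)},b_j^{(n)})\leftarrow\lambda_j(a_j^{(n)},b_j^{(n)})+\frac{\alpha_j}{q_n}I_i'^{(n)}\,(y_i'^{(n)},1)\tag{14}$$

**End**

---

There are at most $1+\log_2N$ tables. If the decay in (14) is applied only when an entry is accessed, the expected arithmetic cost per slot is $O(LM)$.

## 4. CONVERGENCE PROPERTY

Throughout this section, Assumptions 1–3 hold and $v\ge\sigma_{\rm in}^2+\Gamma(T)$.

Let $\mathcal F_i$ be generated by:

- the environment;
- all working indicators and samples up to slot $i$;
- for each cluster, its reference indicators and samples from slots strictly before its last working visit up to $i$.

The iterate $w_i$ and the updated $\bar a_j$ are $\mathcal F_i$-measurable. The working indicators alone determine which reference variables are revealed. Therefore, given $\mathcal F_{i-1}$, the unrevealed reference variables and the variables of slot $i$ are independent and retain their original laws.

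Fix a cluster and suppress its index. Write $g_i=\nabla J_{n,i}(w_{i-1})$ and $k_j(\tau)=\alpha_j\lambda_j^{\tau-1}$ for $\tau\ge1$. If the last working visit before slot $i$ was in slot $i-A$, then unrolling (13)–(14) gives $z_j=y_i-m_{j,i}+\xi_{j,i}$, where

$$m_{j,i}=\lambda_j^Ay_{i-A}+\sum_{\tau=1}^Ak_j(\tau)g_{i-\tau},\tag{15}$$

$$\xi_{j,i}=\sum_{\tau=1}^Ak_j(\tau)\Big[\frac{I'_{i-\tau}}{q_n}(y_i-y'_{i-\tau})-(y_i-g_{i-\tau})\Big].\tag{16}$$

Before the first visit, take $A=i-1$ and replace $y_{i-A}$ by zero.

The weights in (15) sum to one, and $m_{j,i}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$ and $y_i$, the brackets in (16) are independent and centered. Using the value of $\bar a_j$ at the start of slot $i$, define

$$e_{j,i}=\bar a_j-\sum_np_nm_{j,i}^{(n)},\qquad B_{j,i}=\frac1{S_j}\sum_{l\ge j}c_le_{l,i}.$$

Then $B_{j,i}$ is $\mathcal F_{i-1}$-measurable, and

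$$G_j=\nabla J_i(w_{i-1})+B_{j,i}+\zeta_{j,i},\qquad\mathbb E[\zeta_{j,i}\mid\mathcal F_{i-1}]=0.\tag{17}$$

Write $\langle X\rangle=\limsup_i\mathbb E\|X_i\|^2$. For cluster-indexed variables, write $\langle X\rangle=\limsup_i\sum_np_n\mathbb E\|X_i^{(n)}\|^2$. Set

$$\Lambda=1+\kappa^2\nu^2\langle\widetilde w\rangle/v.$$

The next two lemmas assume that $\mathbb E\|\widetilde w_i\|^2$ is bounded, which lets us pass upper limits through geometrically weighted sums. Theorem 1 verifies this assumption.

**Lemma 1** (GRADIENT NOISE). *For every level $j$,*

$$\langle\xi_j\rangle\lesssim\Lambda/c_j,\qquad\langle\zeta_j\rangle\lesssim\Lambda/S_j,\qquad1/S_j\le2H(V(T_j)).\tag{18}$$

**Proof.** By Assumptions 1 and 2, each of $y-d$, $y'-d$ and $g-d$ has $\langle\cdot\rangle\lesssim\Lambda v$. By (7), each of $y_{i-\tau}$, $y'_{i-\tau}$ and $g_{i-\tau}$ therefore differs from $d_i$, and from $y_i$, by a variable with $\langle\cdot\rangle\lesssim\Lambda V(\tau)$. Also, (6) gives

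$$V(\tau)\le V(T_j)(1+\tau^2/T_j^2).\tag{19}$$

Apply Jensen's inequality to $\|m_{j,i}-d_i\|^2$. The events $\{A=\tau\}$ and $\{A\ge\tau\}$ are independent of the environment together with $(y_{i-\tau},g_{i-\tau})$. Lag $\tau$ thus receives total weight

$$\lambda_j^\tau\,\mathbb P(A=\tau)+k_j(\tau)\,\mathbb P(A\ge\tau).$$

These weights are the law of the minimum of two independent geometric variables with parameters $q_n$ and $\alpha_j$. Its second moment is $O(T_j^2)$. For $j=L$, this uses $N\le2T_L$. Clusters not yet visited contribute at most an additional

$$\sum_np_n(1-q_n)^{i-1}\mathbb E\|d_{n,i}\|^2,\tag{20}$$

which tends to zero because $\mathbb E\|d_{n,i}\|^2=O(i^2)$. Hence $\langle y-m_j\rangle\lesssim\Lambda V(T_j)$. Since $\sum_lc_lV(T_l)\le2$, the Minkowski and Cauchy–Schwarz inequalities give

$$\Big\langle\sum_{l\ge j}c_l(y-m_l)\Big\rangle\lesssim\Lambda\Big(\sum_{l\ge j}c_l\sqrt{V(T_l)}\Big)^2\le2\Lambda S_j.\tag{21}$$

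Next, $k_m\le1/T_m$ and (19) imply $\sum_\tau k_l(\tau)k_m(\tau)V(\tau)\lesssim V(T_l)/T_m$. Conditional independence in (16) then yields

$$\Big\langle\sum_{l\ge j}c_l\xi_l\Big\rangle\lesssim\Lambda N\sum_{j\le l\le m}c_lc_m\frac{V(T_l)}{T_m}\le\Lambda\sum_{j\le l\le m}c_m\frac{T_l}{T_m}\le2\Lambda S_j.\tag{22}$$

The same computation for one level gives $\langle\xi_j\rangle\lesssim\Lambda/c_j$.

Given $\mathcal F_{i-1}$, different clusters contribute independently to (10), and $I_i^{(n)}$ is independent of the $z_l^{(n)}$. Since $p_n/q_n\le3$, we have $\langle\zeta_j\rangle\le3S_j^{-2}\langle\sum_{l\ge j}c_lz_l\rangle$. Relations (21) and (22) now prove the second claim.

Finally, consider the sum that defines $1/H(V(T_j))$. Gaps $\tau\le T_j$ contribute at most $c_j$. For each $l\ge j$, gaps in $(T_l,2T_l]$ contribute at most $c_l$. The total is at most $2S_j$. ■

Define

$$\mathcal E\triangleq H(v)/T+\Phi(T).$$

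**Lemma 2** (ERROR OF THE CASCADE). *It holds that $\langle B_1\rangle\lesssim\Lambda\mathcal E$.*

**Proof.** From (15),

$$m_{j,i+1}=\lambda_j\big(m_{j,i}+I_i(y_i-m_{j,i})\big)+\alpha_jg_i.$$

Average this over clusters and subtract it from (12). We obtain $e_L\equiv0$ and, for $j<L$,

$$e_{j,i+1}=\lambda_je_{j,i}+\alpha_j(B_{j+1,i}+\chi_{j,i}),\qquad e_{j,1}=0,\tag{23}$$

where

$$\chi_{j,i}=\zeta_{j+1,i}+T_j\lambda_j\sum_np_nI_i^{(n)}\xi_{j,i}^{(n)}.$$

Each $\chi_j$ is a martingale difference sequence for $\mathcal F_i$. Put $\theta_j=c_j/S_j$. The terms of the last sum are conditionally independent and centered, so Lemma 1 gives

$$\langle\theta_j\chi_j\rangle\lesssim\frac{\Lambda}{S_{j+1}}+\theta_j^2\frac{T_j^2}{N^2}\frac{\Lambda}{c_j}\lesssim\frac{\Lambda}{S_{j+1}}.$$

Since $B_j=\theta_je_j+(1-\theta_j)B_{j+1}$, solving (23) gives

$$B_j=k_j*(\theta_j\chi_j)+F_j*B_{j+1}.$$

Here $*$ is convolution in time, and $F_j$ is the probability kernel that mixes $k_j$, with weight $\theta_j$, and a point mass at zero. Iterating,

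$$B_1=\sum_{j<L}P_j*(\theta_j\chi_j),\qquad P_j=F_1*\cdots*F_{j-1}*k_j.$$

Each $P_j$ is a probability kernel bounded by $1/T_j$. Consequently,

$$\sum_\tau P_j(\tau)P_l(\tau)\le\frac1{\max\{T_j,T_l\}}=\frac{2^{-|j-l|/2}}{\sqrt{T_jT_l}}.$$

Terms from different slots are orthogonal, and the matrix $(2^{-|j-l|/2})$ has bounded operator norm. Therefore

$$\langle B_1\rangle\lesssim\Lambda\sum_{j<L}\frac1{T_jS_{j+1}}\lesssim\Lambda\sum_{j<L}\frac{H(v)+H(\gamma(T_j))}{T_j}\lesssim\Lambda\mathcal E.$$

The middle step uses (18) and $\gamma(2T_j)\le4\gamma(T_j)$. The last compares $H(\gamma(T_j))/T_j$ with the terms $T_j\le\tau<2T_j\le N$ of $\Phi(T)$. ■

**Theorem 1** (STABILITY AND TRACKING ERROR). *There is an absolute constant $C\ge1$ with the following property. If $v\ge\sigma_{\rm in}^2+\Gamma(T)$ and $v\ge C\kappa^2\mathcal E$, then Algorithm 1 satisfies*

$$\nu^2\,{\rm MSD}\lesssim\kappa^2\Gamma(T)+\mathcal E.\tag{24}$$

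*If $\Gamma(\tau)$ is proportional to $\tau^2$, the factor $\kappa^2$ in (24) can be dropped.*

**Proof.** Since $\mathcal E\ge v/T$, we have $\mu=1/T\le1/\kappa$. The map $w\mapsto w-\mu\nabla J_i(w)$ is thus a $(1-\mu)$-contraction. Introduce the smoothed target $o_i=T^{-1}\sum_{k=i}^{i+T-1}w_k^\star$. By (7),

$$\mathbb E\|o_i-w_i^\star\|^2\le\Gamma(T),\qquad T^2\,\mathbb E\|o_{i+1}-o_i\|^2\le\Gamma(T).$$

Using (17) and convexity of the squared norm,

$$\begin{aligned}\mathbb E\|w_i-o_{i+1}\|^2\le{}&(1-\mu)\mathbb E\|w_{i-1}-o_i\|^2+\mu^2\mathbb E\|\zeta_{1,i}\|^2\\&+\mu\,\mathbb E\|B_{1,i}+\nabla J_i(o_i)+T(o_{i+1}-o_i)\|^2.\end{aligned}\tag{25}$$

Suppose first that $\mathbb E\|\widetilde w_i\|^2$ is bounded. Because $V(T)\le2v$, Lemmas 1 and 2 give an absolute constant $C'\ge1$ such that

$$\langle\widetilde w\rangle\le C'\kappa^2\Gamma(T)+C'\big(1+\kappa^2\langle\widetilde w\rangle/v\big)\mathcal E.$$

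For $C\ge2C'$, this implies (24).

To verify boundedness, repeat the estimates of Lemmas 1 and 2 with maxima over $i\le t$ in place of upper limits. All sums are then finite. The term (20) and the initial condition in (25) add constants independent of $t$. Thus $W_t=\max_{i\le t}\mathbb E\|\widetilde w_i\|^2$ satisfies $W_{t+1}\le{\rm const}+W_t/2$, and is bounded.

When $\Gamma$ is quadratic, take $o_i=w_i^\star$ instead. Both bounds on $o_i$ still hold, and $\nabla J_i(o_i)=0$. ■

## 5. OPTIMAL STEADY-STATE PERFORMANCE

### 5.1. A Hard Environment

Take $Q(w;x)=w^2/2-xw$ with scalar $w$. Further coordinates can be given the loss $w^2/2$. A sample of cluster $n$ in slot $i$ is

$$x=\vartheta_i+u_{n,i}+\sigma_{\rm in}\cdot(\text{fresh standard Gaussian}).\tag{26}$$

Thus $w_i^\star=\vartheta_i+\sum_np_nu_{n,i}$ and $d_{n,i}=\sum_mp_mu_{m,i}-u_{n,i}$.

*The cluster processes.* Let $\ell$ and $m$ range over the powers of two in $[1,N]$, and write $\psi_\ell(\tau)=\min\{1,\tau^2/\ell^2\}$. Interpolate linearly between $(0,0)$ and the points $(\ell^2,\gamma(\ell))$, and continue by a constant. This function is concave, so its value at $\tau^2$ is $\sum_\ell\pi_\ell\psi_\ell(\tau)$ for some $\pi_\ell\ge0$. That value is at most $\gamma(\tau)$, and it is at least $\gamma(\tau)/4$ for $1\le\tau\le N$.

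Define

$$\widetilde\pi_\ell=\frac1{32}\sum_{m\ge\ell}\pi_m(\ell/m)^{5/2}.$$

Since $\psi_\ell\le(m/\ell)^2\psi_m$ for $\ell\le m$,

$$\sum_\ell\widetilde\pi_\ell\psi_\ell(\tau)\le\gamma(\tau)/8.\tag{27}$$

Conversely, for any scale $\ell_0$ and $1\le\tau\le\min\{4\ell_0,N\}$,

$$\sum_{\ell\le\ell_0}\widetilde\pi_\ell\psi_\ell(\tau)\gtrsim\sqrt{\ell_0/N}\;\gamma(\tau).\tag{28}$$

Indeed, for $m\le\ell_0$ the coefficient of $\pi_m$ is at least $\psi_m(\tau)/32$. For $m>\ell_0$ it is at least a constant times $(\ell_0/m)^{5/2}\tau^2/\ell_0^2\ge\sqrt{\ell_0/N}\,\psi_m(\tau)$.

As in the Lévy–Ciesielski construction, we use tent functions with independent standard Gaussian coefficients:

$$u_{n,i}=\sum_\ell\sqrt{\widetilde\pi_\ell}\,\sum_{k\in\mathbb Z}Z_{n,\ell,k}\,(1-|i/\ell-k|)_+.$$

At each scale, two times meet at most four tents. By (27), $\mathbb E(u_{n,i+\tau}-u_{n,i})^2\le\gamma(\tau)/2$.

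*The common process.* A *profile of width $T$* is a convex, nonincreasing, compactly supported function $h\ge0$ on $[0,\infty)$, with $h(0)=\eta$, Lipschitz constant at most $\eta/T$, and $\eta^2\le\Gamma(T)/4$. Put

$$\vartheta_i=\sum_{k\ge1}Z_k\,h(|i-kD|).$$

Here the $Z_k$ are further independent standard Gaussians, and $D>4N$ is a power of two large enough to make the bumps disjoint. By (6),

$$\mathbb E(\vartheta_{i+\tau}-\vartheta_i)^2\le2\eta^2\min\{1,\tau^2/T^2\}\le\Gamma(\tau)/2.$$

Since $\gamma\le\Gamma$, Assumptions 1–3 hold for every profile.

We will use the following fact. Given the arrival times and labels, the observations and the target are linear in a finite standard Gaussian vector. Suppose a direction of squared length $R$ leaves all observations unchanged and moves the target by $a$. The Gaussian component in that direction is independent of the orthogonal component, which determines the observations. Every learner therefore has conditional mean-square error at least

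$$a^2/R.\tag{29}$$

**Lemma 3** (HIDING A COMMON SHIFT). *There is an absolute constant $c>0$ with the following property. If a profile $h$ vanishes on $[N/16,\infty)$ and*

$$\mathcal D(h)\triangleq\frac1N\sum_{1\le s<t\le N}\min\Big\{1,\frac{(h(s)-h(t))^2}{\sigma_{\rm in}^2+\gamma(t-s)}\Big\}\le c,\tag{30}$$

*then every learner has ${\rm MSD}\ge\eta^2/16$ in environment (26).*

**Proof.** Fix a target slot $kD$, and call $kD-i$ the *age* of slot $i$. The learner sees ages at least one. Increasing $Z_k$ by one adds $h(t)$ to every sample of age $t$. We will reproduce this change within each cluster and then subtract it. The *cost* of a perturbation is its squared length in the Gaussian coordinates.

Fix a cluster, and let $K$ count its samples with ages in $[1,N]$. For each sampled age $s<N/16$, form the pair $(s,t)$, where $t$ is the smaller of $N$ and the next sampled age. Put $\tau=t-s$. Let $r$ be the distance from $\{s,t\}$ to the cluster's other sampled ages, capped at $N$.

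*Step 1: one pair.* We seek a perturbation that adds one to the samples of age at most $s$ and leaves the others unchanged. There are three ways to obtain it.

1. Shift the noise variables of those samples. This costs at most $K/\sigma_{\rm in}^2$.
2. Use a scale with $\ell=1$ or $2\ell\le\tau$. Raise by one every tent that covers a sample of age at most $s$. The tents sum to one, and none of the raised tents covers an age at least $t$.
3. Use a scale with $2\ell\le r$. Raise each tent covering $s$ or $t$ by $(t-a)/\tau$, where $a$ is the age of its center. Raise by one the tents covering samples younger than $s$. No tent covers both a member of the pair and another sampled age. Since tents reproduce affine functions, the changes at $s$ and $t$ are one and zero.

In the last two options, $O(K)$ tents move, each by at most $1+\ell/\tau$. The cost at scale $\ell$ is therefore $O(K/(\widetilde\pi_\ell\psi_\ell(\tau)))$. Options with a zero denominator are omitted.

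Every scale $\ell\le\max\{1,\tau/2,r/2\}$ is available, and the largest such scale exceeds $\max\{\tau,r\}/4$. The noise and the different scales use disjoint coordinates. Average these perturbations with weights proportional to $\sigma_{\rm in}^2$ and $\widetilde\pi_\ell\psi_\ell(\tau)$. By (28), the cost of the average is

$$\lesssim\frac{K\sqrt{N/r}}{\sigma_{\rm in}^2+\gamma(\tau)}.\tag{31}$$

Age zero is a tent center at every scale. Hence the average changes $u_n$ at age zero by an amount in $[0,t/\tau]$.

*Step 2: one cluster.* Add these perturbations over the pairs, with coefficients $h(s)-h(t)$. The sum telescopes, so each sample changes by $h$ of its age.

Let $R_n$ be the cost of the sum. There are at most $K$ pairs, so Cauchy–Schwarz and (31) give

$$\min\{1,R_n\}\lesssim\sum_{\text{pairs}}K^2\sqrt{N/r}\;\min\Big\{1,\frac{(h(s)-h(t))^2}{\sigma_{\rm in}^2+\gamma(t-s)}\Big\}.$$

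A fixed pair with $t<N$ requires both ages to be sampled, which has probability at most $4/N^2$. Conditionally on this, every moment of $K$ is bounded by a constant, and $\mathbb P(r\le x)\le8x/N$. Hölder's inequality with exponents $3$ and $3/2$ bounds the conditional mean of $K^2\sqrt{N/r}$ by a constant.

For $t=N$, the same argument applies with probability $2/N$. The term for $(s,N)$ in (30) is at most each of the terms for $(s,t')$ with $N/2\le t'\le N$, and there are at least $N/2$ of these. Summing over clusters,

$$\sum_n\mathbb E\min\{1,R_n\}\lesssim\mathcal D(h).$$

For small enough $c$, it follows that $\sum_nR_n\le1$ with probability at least $3/4$.

*Step 3: the target.* Let $\varphi_n\ge0$ be the total change of $u_n$ at age zero. Convexity gives $(h(s)-h(t))\,t/\tau\le\eta$ for each pair. The expected number of pairs is at most $p_nN/16\le1/8$. By Markov's inequality, $\sum_np_n\varphi_n\le\eta/2$ with probability at least $3/4$.

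Now increase $Z_k$ by one and subtract all the cluster perturbations. No observation changes. With probability at least $1/2$, the cost is at most two and the target moves by at least $\eta/2$. By (29), the mean-square error in every slot $kD$ is at least $\eta^2/16$. ■

### 5.2. The Minimax MSD

**Theorem 2** (HARMONIC-MEAN LAW). *Under Assumptions 1–3, with $T_\star$ defined by (4),*

$$\Gamma(T_\star)\;\lesssim\;\nu^2\,{\rm MSD}^\star\;\lesssim\;\kappa^6\,\Gamma(T_\star).\tag{32}$$

*The upper bound is attained by Algorithm 1. If $\Gamma(\tau)$ is proportional to $\tau^2$ and $\sigma_{\rm in}^2\ge C\kappa^2\Gamma(T_\star)$, the factor $\kappa^6$ can be dropped.*

**Proof.** *Upper bound.* Take $K_1=\lceil C\kappa^2\rceil$, $T=K_1T_\star$ and $v=\sigma_{\rm in}^2+K_1\Gamma(T)$. The properties of $H$ and the monotonicity of $\Phi$ give

$$\frac{\mathcal E}{\Gamma(T)}\le\frac{H(\sigma_{\rm in}^2+\Gamma(T_\star))}{T_\star\Gamma(T_\star)}+\frac{\Phi(T_\star)}{\Gamma(T_\star)}\le1.$$

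Theorem 1 applies and yields ${\rm MSD}\lesssim\kappa^2\Gamma(T)\le\kappa^2K_1^2\Gamma(T_\star)$. For the last assertion, apply it with $T=T_\star$ and $v=\sigma_{\rm in}^2+\Gamma(T_\star)$.

*Lower bound.* Fix an integer $K_0\ge\max\{516,4/c\}$. If $T_\star\le K_0$, use the profile $h(t)=\eta(1-t)_+$ with $\eta^2=\Gamma(1)/4$. The current bump then affects no observation, so ${\rm MSD}\ge\eta^2\gtrsim\Gamma(T_\star)$.

Otherwise, put $T=\lfloor(T_\star-1)/K_0\rfloor\ge1$. Since $T_\star\le2K_0T$, it suffices to prove ${\rm MSD}\gtrsim\Gamma(T)$. The window $K_0T$ violates (4). By monotonicity, at least one of the following holds:

$$\text{(a)}\quad H(\sigma_{\rm in}^2+\Gamma(T))\ge\tfrac12K_0T\,\Gamma(T);\qquad\text{(b)}\quad K_0T\le N\ \text{ and }\ \Phi(T)\ge\tfrac12\Gamma(T).$$

In case (a), take $h(t)=\eta(1-t/T)_+$ with $\eta^2=\Gamma(T)/4$. Suppose first that $T\le N/16$. Only $s<T$ contributes to (30), and $\min\{1,x/y\}\le2x/(x+y)$. Thus

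$$\mathcal D(h)\le\frac{2T\,\Gamma(T)}{H(\sigma_{\rm in}^2+\Gamma(T))}\le\frac4{K_0}\le c,$$

and Lemma 3 applies.

If instead $T>N/16$, then $\gamma(N)\le256\,\Gamma(T)$. Together with $H(x)\le x+\gamma(N)$, condition (a) gives $\sigma_{\rm in}^2\ge T\Gamma(T)$. Cancel the shift using only the noise variables. The expected cost is at most $T\eta^2/\sigma_{\rm in}^2\le1/4$, and the target moves by $\eta$. Markov's inequality and (29) finish this case.

In case (b), we use all the scales $T_j=2^{j-1}T\le N/16$ at once. Set

$$\rho_j=\frac{H(\gamma(T_j))}{T_j},\qquad\rho=\sum_j\rho_j,\qquad h_j(t)=(1-t/T_j)_+,\qquad h=\frac\eta\rho\sum_j\rho_jh_j.$$

The largest scale exceeds $N/32$. Grouping the terms of $\Phi$ by scale and using (6) therefore gives $\rho\gtrsim\Phi(T)\gtrsim\Gamma(T)$. Also by (6),

$$\frac1N\sum_{\tau=1}^N\frac{\min\{1,\tau^2/T_j^2\}}{\gamma(\tau)}\le\frac1N\sum_{\tau=1}^N\frac1{\max\{\gamma(T_j),\gamma(\tau)\}}\le\frac2{T_j\rho_j}.$$

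For $j\le l$, only $s<T_j$ contributes to the next sum. Cauchy–Schwarz over $t-s$ gives

$$\frac1N\sum_{1\le s<t\le N}\frac{(h_j(s)-h_j(t))(h_l(s)-h_l(t))}{\gamma(t-s)}\le\frac{2\cdot2^{-(l-j)/2}}{\sqrt{\rho_j\rho_l}}.$$

Expanding the square in (30), we find

$$\mathcal D(h)\lesssim\frac{\eta^2}{\rho^2}\sum_{j,l}2^{-|j-l|/2}\sqrt{\rho_j\rho_l}\lesssim\frac{\eta^2}{\rho}\lesssim\frac{\eta^2}{\Gamma(T)}.$$

Choose $\eta^2$ to be a small absolute multiple of $\Gamma(T)$. Then $h$ is a profile of width $T$, and Lemma 3 completes the proof. ■

For comparison, we bound the performance of (2). The result covers SGD, S-SAGA [4], and COVER with any relaxation coefficient.

**Proposition 1** (LIMIT OF A SINGLE TABLE). *Apply (2) to each arriving sample, with any constant $\mu>0$ and any square-integrable table computed from earlier samples. In some environment satisfying Assumptions 1–3, $\nu^2\,{\rm MSD}\gtrsim\Gamma(T_{\rm tab})$.*

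**Proof.** Use (26) with $h(t)=\eta(1-t/T)_+$, $T=\lceil1/(2\mu)\rceil$ and $\eta^2=\Gamma(T)/4$. Recursion (2) becomes

$$w\leftarrow(1-\mu)w+\mu(w_i^\star+\varepsilon),$$

where $\varepsilon$ is centered given the environment, the arrival times and the earlier samples.

With probability bounded below, the arriving cluster has been absent for $2N+1$ time units. Its current $u_{n,i}$ is then independent of the table and of the other clusters. It has variance at least $\frac12\sum_\ell\widetilde\pi_\ell\gtrsim\gamma(N)$, and it enters $\varepsilon$ with coefficient $1-p_n\ge1/4$. Hence $\mathbb E\varepsilon^2\gtrsim\sigma_{\rm in}^2+\gamma(N)$.

A sample that arrived $t$ time units ago has weight $\mu(1-\mu)^X$, where $X$ is Poisson with mean $t$ and independent of the past. This weight has mean $\mu e^{-\mu t}$ and second moment at least $\mu^2e^{-2\mu t}$. Integrating the orthogonal noise contributions gives ${\rm MSD}\gtrsim\mu(\sigma_{\rm in}^2+\gamma(N))$.

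In slot $kD$, the coefficient of $Z_k$ in $\mathbb E[\widetilde w_{kD}\mid Z_k]$ is at least $\eta(1-\mu(T-1))\ge\eta/2$. Combining the two bounds,

$${\rm MSD}\gtrsim\Gamma(T)+(\sigma_{\rm in}^2+\gamma(N))/T.$$

If $T\ge T_{\rm tab}$, the first term proves the claim. Otherwise the second exceeds $\Gamma(T_{\rm tab}-1)\ge\Gamma(T_{\rm tab})/4$. ■

A single table also attains this order. Replacing $G_1$ by $G_L$ in (11) gives a slotted form of S-SAGA. Since $B_L=0$, the proof of Theorem 1 applies with $\mathcal E=(v+\gamma(N))/T$. Taking $T=2K_1T_{\rm tab}$ and $v=\sigma_{\rm in}^2+2K_1\Gamma(T)$ gives $\nu^2{\rm MSD}\lesssim\kappa^6\Gamma(T_{\rm tab})$.

## 6. EXAMPLES AND SCOPE

Let $\nu=1$, $\sigma=\sigma_{\rm in}$, and $\gamma(\tau)=\Gamma(\tau)=\tau^{2\beta}$ with $0<\beta\le1$. In this section, constants may depend on $\beta$ and $\kappa$. Comparing (3) with an integral gives, for $x\ge1$,

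$$H(x)\asymp x+\begin{cases}N^{2\beta},&\beta<1/2,\\N/\log(2+N/x),&\beta=1/2,\\N\,x^{1-1/(2\beta)},&\beta>1/2.\end{cases}$$

For $\beta<1$, it follows that $\Phi(T)\lesssim H(\Gamma(T))/T$. For $\beta=1$, $\Phi(T)\asymp N\sum_{\tau=T}^N1/\tau$. Solving (4) and (5) gives the following orders, where $a=2\beta/(2\beta+1)$.

| Drift | Minimax MSD | Single table |
|---|---|---|
| $\beta<1/2$ | $(\sigma^2+N^{2\beta})^a$ | $(\sigma^2+N^{2\beta})^a$ |
| $\beta=1/2$ (random walk) | $\sigma+\sqrt{N/\log\big(2+N/(1+\sigma^2)\big)}$ | $\sigma+\sqrt N$ |
| $1/2<\beta<1$ | $(\sigma^2+N\sigma^{2-1/\beta})^a+N^\beta$ | $(\sigma^2+N^{2\beta})^a$ |
| $\beta=1$ (bounded speed) | $\sigma^{4/3}+(N\sigma)^{2/3}+N\log N$ | $\sigma^{4/3}+N^{4/3}$ |

The random walk is the boundary case. For rougher drift, one table is optimal. At the boundary, one table loses a factor of order $\sqrt{\log N}$ when $\sigma$ is bounded. For smoother drift, it loses a power of $N$. The loss occurs when the in-cluster noise is small, which is the regime COVER was designed for.

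A bound $\sum_np_n\mathbb E\|d_{n,i}\|^2\le\sigma_{\rm bet}^2$ on the between-cluster variance is also covered. It implies (7) with $\gamma$ replaced by $\min\{\gamma,4\sigma_{\rm bet}^2\}$. By (27), the hard environment for this smaller modulus obeys the bound. Theorem 2 therefore holds with that replacement.

The results assume comparable cluster probabilities, Poisson arrivals, known moduli with $\gamma\le\Gamma$, and drift that does not react to the sampling. The lower bound uses the mean-square form of (7). We do not claim that the power of $\kappa$ in (32) is optimal.
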